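\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hSig}{\widehat{\Sigma}}

\title{A Short Convergence Proof for\\ Sharpness-Aware Black-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Black-box Optimization (SABO), due to Ye, Lyu, Wang, Sugiyama, Zhang and Tsang, minimizes a function from its values by updating a Gaussian search distribution. Its main convergence theorem bounds the average error over $T$ iterations by $\cO(\frac{\log T}{T})$. The original proof uses six technical lemmas and a distance that changes with every iteration. We give a self-contained proof of about one page, which treats the update of the mean as an inexact gradient step on the objective itself. One Taylor expansion controls both the bias and the noise of this step, and a scalar recursion gives the rate. The argument also proves more: the $t$-th iterate has expected error $\cO(\frac1t)$, a small constant neighborhood size is allowed, the iterates need not be bounded, and the Polyak--\L{}ojasiewicz inequality can replace convexity.
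\end{abstract}

\section{Introduction}\label{sec:introduction}

Consider the problem
\begin{equation}
\min_{x\in\R^d}F(x),
\end{equation}
where the values of $F$ can be queried but its derivatives cannot. Natural evolution strategies and their relatives \cite{nes,ingo} approach it by maintaining a Gaussian distribution and moving it towards small values of $F$. Ye et al.~\cite{sabo} combined this scheme with sharpness-aware minimization (SAM) \cite{sam}. Their SABO algorithm perturbs the current Gaussian adversarially and estimates its search direction at the perturbed distribution.

The main convergence result for SABO, \cite[Theorem~4.3]{sabo}, is an $\cO(\frac{\log T}{T})$ bound on the average error with full-batch queries. Its proof works with the Gaussian average of $F$. It uses joint convexity in the mean and the square root of the covariance, differentiates in both parameters, and telescopes the distance to the minimizer in a random, time-dependent norm. It relies on Lemmas C.1--C.6 of that paper.

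We show that it is enough to follow one number, the expected value of $F$ at the current mean. The tools are standard for stochastic gradient descent and are credited in Section~\ref{sec:related}. What we add is the observation that the hypotheses of the theorem supply the step size, sampling radius and perturbation radius that those tools need. This has the following consequences.
\begin{itemize}
\item The $\cO(\frac{\log T}{T})$ theorem has a short proof (Theorem~\ref{thm:sabo}). It uses no lemma of \cite{sabo}, no outside convergence theorem, and no formula for the gradient of a Gaussian average.
\item The same proof gives a last-iterate rate $\cO(\frac1t)$ under weaker assumptions on $F$ (Theorem~\ref{thm:last}). The weakening matters, because some of the original assumptions conflict when read literally (Remark~\ref{rem:consistent}).
\end{itemize}

\paragraph{Notation and Symbols.}
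The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We write $\mathcal S^+$ for the positive semi-definite cone, $\|v\|_A^2=\langle v,Av\rangle$ for $A\in\mathcal S^+$, and $F^*=\inf F$. Assumptions on random quantities hold almost surely.

\section{Background}\label{sec:background}

\paragraph{The SABO Algorithm}
Let $J(\mu,\Sigma)=\E_{x\sim\mathcal N(\mu,\Sigma)}[F(x)]$, so that $J(\mu,0)=F(\mu)$. SABO \cite[Algorithm~1]{sabo} starts from a mean $\mu_0$ and a diagonal covariance $\Sigma_0\succ0$, with prescribed learning rates $\beta_t>0$ and neighborhood sizes $\rho_t>0$. In iteration $t$, a first round of queries produces a vector $g_t'$ and a diagonal matrix $G_t'$, whose formulas we will not need. They are normalized by
\begin{equation}\label{eq:lambda}
\lambda_t=\frac1{\rho_t}\sqrt{\|\Sigma_tG_t'\|_{\mathrm F}^2+\tfrac12\|\Sigma_t^{1/2}g_t'\|^2}
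\end{equation}
and determine the perturbed parameters
\begin{equation}\label{eq:perturb}
\hmu_t=\mu_t+\frac{\Sigma_tg_t'}{\lambda_t},\qquad
\hSig_t=\Sigma_t+\frac{2\Sigma_tG_t'}{\lambda_t\Sigma_t^{-1}-2G_t'}
=\Sigma_t\Big(I-\frac{2\Sigma_tG_t'}{\lambda_t}\Big)^{-1}.
\end{equation}
Diagonal matrices are divided entry by entry along the diagonal, and the perturbation is taken to be zero if $\lambda_t=0$. A second round draws fresh independent vectors $z_1,\dots,z_N\sim\mathcal N(0,I)$ and forms
\begin{equation}\label{eq:g}
g_t=\frac1N\sum_{j=1}^N\hSig_t^{-1/2}z_j\Big(F(\hmu_t+\hSig_t^{1/2}z_j)-F(\hmu_t)\Big),
\end{equation}
together with a diagonal estimate $G_t$ of the covariance gradient. The update is
\begin{equation}\label{eq:update}
\mu_{t+1}=\mu_t-\beta_t\Sigma_tg_t,\qquad \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\beta_tG_t .
\end{equation}
We allow $G_t$ to be any diagonal matrix computed from the samples drawn so far, including $z_1,\dots,z_N$. Only the bounds on $G_t$ stated in the theorems will be used.

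\paragraph{Smooth Functions}
If $\nabla F$ is $L$-Lipschitz, integration along a segment gives the Taylor bound
\begin{equation}\label{eq:taylor}
|F(x+u)-F(x)-\langle\nabla F(x),u\rangle|\le\tfrac L2\|u\|^2 .
\end{equation}
Taking $u=-\nabla F(x)/L$, and averaging over $u\sim\mathcal N(0,\Sigma)$, give respectively
\begin{equation}\label{eq:smooth}
\|\nabla F(x)\|^2\le2L(F(x)-F^*),\qquad J(x,\Sigma)\le F(x)+\tfrac L2\tr\Sigma .
\end{equation}
If $F$ is also $c$-strongly convex, then $F(x+u)\ge F(x)+\langle\nabla F(x),u\rangle+\frac c2\|u\|^2$. Minimizing both sides over $u$ gives the Polyak--\L{}ojasiewicz (PL) inequality \cite{polyak,kns}
\begin{equation}\label{eq:pl}
\|\nabla F(x)\|^2\ge2c\,(F(x)-F^*).
\end{equation}

\section{Methodology}\label{sec:methodology}

We first describe the idea for a constant learning rate $\beta$. The hypothesis $\xi I\preceq G_t\preceq\frac c4I$ of \cite{sabo} makes $\Sigma_t^{-1}$ grow linearly in $t$. The sampling radius and the adversarial shift of the mean are then both $\cO(t^{-1/2})$. Hence $g_t$ estimates $\nabla F(\mu_t)$ with bias $\cO(t^{-1/2})$.

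The step size is the matrix $\beta\Sigma_t$. Since $G_t\preceq\frac c4I$, its eigenvalues are at least about $\frac2{ct}$. By the PL inequality, a step of this size removes a fraction of about $\frac2t$ of the error, while bias and noise add $\cO(t^{-2})$. A recursion of the form $\Delta_{t+1}\le(1-\frac2t)\Delta_t+\cO(t^{-2})$ gives $\Delta_t=\cO(\frac1t)$. The function $J$ enters only at the end, through Eq.~\eqref{eq:smooth}, and the logarithm comes from summing $\frac1t$.

\section{Analysis}\label{sec:analysis}

This section states the results. They are proved in Appendix~\ref{app:proof}.

\subsection{Convergence Analysis of SABO}

\begin{assumption}\label{ass:F}
The function $F$ is bounded below, has an $L$-Lipschitz gradient, and satisfies Eq.~\eqref{eq:pl} on $\R^d$ with a constant $c>0$.
\end{assumption}

\begin{theorem}\label{thm:last}
Let Assumption~\ref{ass:F} hold. For all $t$, let $\xi I\preceq G_t\preceq\frac c4I$ with $\xi>0$, $\beta_t\le\bar\beta$, and $\rho_t\le\frac14$. Let $B$ be an upper bound for $F(\mu_0)-F^*$, $\|\Sigma_0\|$ and $\|\Sigma_0^{-1}\|$, and put
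\[
s_t=2\bar\beta+\frac{2B}{c}+\sum_{k<t}\beta_k .
\]
Then there is a constant $C$, depending only on $d,c,L,\xi,\bar\beta,B$, such that for all $t\ge0$,
\begin{equation}\label{eq:last}
\E[F(\mu_t)]-F^*\le\frac C{s_t}
\qquad\text{and}\qquad
\E[J(\mu_{t+1},\Sigma_t)]-F^*\le\frac C{s_t}.
\end{equation}
\end{theorem}

Summing over $t$ yields the theorem of Ye et al. We omit its hypotheses that $J$ is Lipschitz and that $\rho<\frac{\sqrt d}2$, since the proof uses neither.

\begin{theorem}[{\cite[Theorem~4.3]{sabo}}]\label{thm:sabo}
Let $F$ be convex with minimizer $\mu^*$. On $\R^d\times\mathcal S^+$, let $J$ be $L$-smooth, and $c$-strongly convex in $\mu$. Consider a run of SABO with $\xi I\preceq G_t\preceq\frac c4I$ for some $\xi>0$, $\Sigma_0\preceq RI$, $\|\mu_t-\mu^*\|\le D$, and $\beta_t=\Theta(1)$. Let the neighborhood size be a constant $\rho=\cO(1/\sqrt T)$ or, more generally, a sequence $\rho_t=\cO(1/\sqrt{t+1})$. Then
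\begin{equation}\label{eq:avg}
\frac1T\sum_{t=0}^{T-1}\E\big[J(\mu_{t+1},\Sigma_t)-J(\mu^*,0)\big]=\cO\Big(\frac{\log T}T\Big).
\end{equation}
\end{theorem}

The constant radius is the one in the statement of \cite{sabo}, and the decreasing radius is the one in its proof. By Theorem~\ref{thm:last}, Eq.~\eqref{eq:avg} also holds for any fixed $\rho\le\frac14$. The rate given for a fixed radius in \cite[Remark~D.1]{sabo} is $\cO(T^{-1/2})$.

\begin{remark}[The conditions on $\xi$ and $\beta_t$]\label{rem:tight}
The statement in \cite{sabo} is printed with $\xi\ge0$ and $\beta_t=\cO(1)$, but its proof divides by $\xi$ and takes $\beta_t$ to be a positive constant. We have made both conventions explicit, and neither can simply be dropped. Indeed, $F=J(\cdot,0)$ satisfies $F(x)-F^*\ge\frac c2\|x-\mu^*\|^2$, so
\begin{equation}\label{eq:lower}
J(\mu_{t+1},\Sigma_t)-F^*\ge\tfrac c2\tr\Sigma_t .
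\end{equation}
If $G_t\equiv0$ or $\beta_t=2^{-t}$, the right side stays away from zero. In the setting of Theorem~\ref{thm:sabo} we have $\|\Sigma_t^{-1}\|=\cO(t+1)$, so Eq.~\eqref{eq:lower} also shows that $\frac{\log T}T$ is the exact order in Eq.~\eqref{eq:avg}.
\end{remark}

\begin{remark}[Consistency of the hypotheses]\label{rem:consistent}
Read literally, the original hypotheses have no instance, for any $\xi$ or $\beta_t$, because a function on $\R^d$ cannot be both Lipschitz and strongly convex. Also, the Monte Carlo formula for $G_t$ in \cite{sabo} is unbiased for the diagonal of $\nabla_\Sigma J=\frac12\nabla_\mu^2J\succeq\frac c2I$, so it must be modified to satisfy $G_t\preceq\frac c4I$ almost surely. Such biased estimates are expressly allowed in the framework of \cite{ingo}. Our proof takes no advantage of either conflict. Theorem~\ref{thm:last} applies to every smooth strongly convex $F$, for example with the diagonal entries of $G_t$ clipped to $[\xi,\frac c4]$.
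\end{remark}

\begin{remark}[Regularity of $F$]\label{rem:smooth}
Although \cite[Remark~4.7]{sabo} mentions non-smooth objectives, nothing is lost by working with a smooth $F$. The hypotheses on $J$ are imposed on a set that includes $\Sigma=0$, where $J=F$. Imposing them only for $\Sigma\succ0$ would make no difference. Convexity gives $F(\mu)\le J(\mu,\sigma^2I)\le(1-\sigma)F(\mu)+\sigma J(\mu,I)$ for $0<\sigma\le1$, so $J(\cdot,\sigma^2I)\to F$ as $\sigma\to0$. Finite pointwise limits of $L$-smooth, $c$-strongly convex functions keep both properties.
\end{remark}

\subsection{Mini-batch Queries}

The proof sees $g_t$ only through its bias and second moment, so it tolerates some query noise.

\begin{corollary}\label{cor:batch}
Replace $F$ in Eq.~\eqref{eq:g} by $F(\cdot;\cB)$, where the batch $\cB$ is drawn independently of all earlier samples and of $z_1,\dots,z_N$. Suppose that $F(\cdot;\cB)$ is convex, and that $\E_{\cB}F(x;\cB)=F(x)$ and $|F(x;\cB)-F(x)|\le\varepsilon$ for all $x$. Then Theorem~\ref{thm:last} remains true, with $C$ depending also on $\varepsilon$.
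\end{corollary}

For $\beta_t=\Theta(1)$ this is faster than the $\cO(T^{-1/2})$ rate of the separate mini-batch result \cite[Theorem~4.6]{sabo}. It does not reprove that result, which permits non-convex batch losses and larger radii. We do not treat the generalization bound \cite[Theorem~4.8]{sabo}.

\section{Related Works}\label{sec:related}

{\bf Black-Box Optimization.}
The closest earlier proofs are those of Ye et al.~\cite{sabo} and of Lyu and Tsang \cite{ingo}. The latter obtained an $\cO(\frac{\log T}T)$ average rate for a related update without perturbation, under the same kind of two-sided bound on $G_t$. We know of no other proof of the SABO theorem. Our bias and second-moment estimates are an anisotropic, shifted version of those of Nesterov and Spokoiny \cite{ns}. Ye and Zhang \cite{mines} and the recent paper \cite{es} analyze covariance-adapting methods with an entropy term and a projection that keep the covariance away from zero. In our setting the covariance tends to zero, and this is what removes the bias.

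\medskip\noindent
{\bf Biased Stochastic Gradient Descent.}
Combining the Taylor bound with the PL inequality goes back to Polyak \cite{polyak}; see Karimi, Nutini and Schmidt \cite{kns} for the stochastic case. Step~3 of our proof is a preconditioned form of the biased descent inequality of Ajalloeian and Stich \cite{as}, who also apply it to Gaussian smoothing with a fixed radius. Surendran et al.~\cite{sgfl} treat biased gradients with adaptive preconditioners under the PL inequality, using a recursion similar to ours. Step~4 is a variant of Chung's lemma \cite{chung}. We prove all of these estimates directly in the form needed.

\medskip\noindent
{\bf Sharpness-Aware Minimization.}
Andriushchenko and Flammarion \cite{af} proved an $\cO(\frac1t)$ rate for first-order, unnormalized SAM under the PL inequality, with an ascent step size of the order of the square root of the descent step size. Oikonomou and Loizou \cite{ol} analyze a wider family of SAM updates. SABO produces an analogous scaling by itself, since its step size is proportional to $\Sigma_t$ and its perturbation to $\Sigma_t^{1/2}$. Descent arguments for other zeroth-order SAM algorithms appear in \cite{sharpzo,zosa}.

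\section{Conclusion}

Under the bounds on $G_t$ assumed by Ye et al., the SABO mean performs inexact gradient descent with steps of order $\frac1t$. This gives a short proof of their $\cO(\frac{\log T}T)$ theorem and a last-iterate bound. As in the original theorem, the bounds on $G_t$ are a hypothesis, and we do not analyze the unmodified Monte Carlo covariance update without them.

\newpage
\appendix

\section{Proofs of the Results in Section~\ref{sec:analysis}}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:last}}

The letter $C$ denotes constants that depend only on $d,c,L,\xi,\bar\beta,B$ and may change from line to line. Let $\E_t$ be the expectation conditional on everything drawn before the vectors $z_1,\dots,z_N$ of iteration $t$. Thus $\mu_t,\Sigma_t,\hmu_t,\hSig_t$ are fixed under $\E_t$.

\paragraph{Step 1: the scales.}
Since $\Sigma_t^{-1}=\Sigma_0^{-1}+2\sum_{k<t}\beta_kG_k$, its diagonal entries lie between $\frac1B+2\xi(s_t-s_0)\ge s_t/C$ and $B+\frac c2(s_t-s_0)\le\frac c2s_t$. Hence
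\begin{equation}\label{eq:scale}
\frac2{cs_t}I\preceq\Sigma_t\preceq\frac C{s_t}I .
\end{equation}
By Eq.~\eqref{eq:lambda}, $\|\Sigma_t^{1/2}g_t'/\lambda_t\|\le\sqrt2\rho_t\le1$ and $\|2\Sigma_tG_t'/\lambda_t\|\le2\rho_t\le\frac12$. So Eq.~\eqref{eq:perturb} gives
\begin{equation}\label{eq:hat}
\|\hmu_t-\mu_t\|\le\frac C{\sqrt{s_t}},\qquad \tfrac23\Sigma_t\preceq\hSig_t\preceq2\Sigma_t .
\end{equation}
In particular, $\|\hSig_t^{1/2}\|\le C/\sqrt{s_t}$ and $\|\hSig_t^{-1/2}\|\le C\sqrt{s_t}$.

\paragraph{Step 2: the estimator.}
Put $h=\nabla F(\mu_t)$ and $u_j=\hSig_t^{1/2}z_j$, and write $F(\hmu_t+u_j)-F(\hmu_t)=\langle h,u_j\rangle+r_j$. By Eq.~\eqref{eq:taylor} and Step~1,
\[
|r_j|\le L\|\hmu_t-\mu_t\|\,\|u_j\|+\tfrac L2\|u_j\|^2\le C(1+\|z_j\|^2)/s_t .
\]
The $j$-th summand in Eq.~\eqref{eq:g} equals
\[
\hSig_t^{-1/2}z_jz_j^\top\hSig_t^{1/2}h+r_j\hSig_t^{-1/2}z_j .
\]
The first term has conditional mean $h$ and norm at most $C\|z_j\|^2\|h\|$. The second has norm at most $C(1+\|z_j\|^3)/\sqrt{s_t}$. Since Gaussian moments are finite and $s_t\ge s_0$, averaging over $j$ gives
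\begin{equation}\label{eq:oracle}
\|\E_tg_t-h\|^2\le\frac C{s_t},\qquad \E_t\|g_t\|^2\le C(1+\|h\|^2).
\end{equation}

\paragraph{Step 3: descent.}
Apply Eq.~\eqref{eq:taylor} to the step $-\beta_t\Sigma_tg_t$, and use $-2\langle h,\Sigma_tv\rangle\le\|v-h\|_{\Sigma_t}^2-\|h\|_{\Sigma_t}^2$ with $v=\E_tg_t$. With Eqs.~\eqref{eq:scale} and \eqref{eq:oracle}, this gives
\begin{align*}
\E_tF(\mu_{t+1})-F(\mu_t)
&\le-\frac{\beta_t}2\|h\|_{\Sigma_t}^2+\frac{\beta_t}2\|\E_tg_t-h\|_{\Sigma_t}^2+\frac{L\beta_t^2}2\E_t\|\Sigma_tg_t\|^2\\
&\le-\frac{\beta_t}{cs_t}\|h\|^2+\frac{C\beta_t}{s_t^2}(1+\|h\|^2).
\end{align*}
Let $\Delta_t=\E[F(\mu_t)]-F^*$ and $a_t=\beta_t/s_t\le\frac12$. Bound the first $\|h\|^2$ from below by Eq.~\eqref{eq:pl} and the second from above by Eq.~\eqref{eq:smooth}, and take expectations. For a constant $K$ of the same kind as $C$, fixed from now on,
\begin{equation}\label{eq:rec}
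\Delta_{t+1}\le(1-2a_t)\Delta_t+\frac{Ka_t}{s_t}(1+\Delta_t).
\end{equation}
By induction, every $\Delta_t$ is finite.

\paragraph{Step 4: the recursion.}
Let $M_t=\max\{K,s_t\Delta_t\}$. Multiplying Eq.~\eqref{eq:rec} by $s_{t+1}=(1+a_t)s_t$ gives
\[
s_{t+1}\Delta_{t+1}\le(1+a_t)\Big(1-a_t+\frac{Ka_t}{s_t}\Big)M_t\le\Big(1+\frac{2Ka_t}{s_t}\Big)M_t .
\]
The right side is at least $K$, so it also bounds $M_{t+1}$. Since $a_t/s_t\le2(1/s_t-1/s_{t+1})$, we have $\sum_ta_t/s_t\le2/s_0$. Therefore $M_t\le M_0e^{4K/s_0}\le C$, and so $\Delta_t\le C/s_t$. Finally, Eqs.~\eqref{eq:smooth} and \eqref{eq:scale} give
\[
\E[J(\mu_{t+1},\Sigma_t)]-F^*\le\Delta_{t+1}+\tfrac L2\E[\tr\Sigma_t]\le C/s_t ,
\]
which completes the proof. \qed

\begin{remark}
We have not optimized the constants. The factor $e^{4K/s_0}$ comes only from allowing unbounded iterates. If $\|\mu_t-\mu^*\|\le D$ for a minimizer $\mu^*$, then $K(1+\Delta_t)\le K':=K(1+LD^2/2)$, and Step~4 shows that $\max\{K',s_t\Delta_t\}$ is nonincreasing.
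\end{remark}

\subsection{Proof of Theorem~\ref{thm:sabo}}

The function $F=J(\cdot,0)$ is $L$-smooth and $c$-strongly convex, so Assumption~\ref{ass:F} holds, and $J(\mu^*,0)=F^*$. Write $0<\underline\beta\le\beta_t\le\bar\beta$.

If the radius is a constant $\rho=\cO(1/\sqrt T)$, then $\rho\le\frac14$ for all large $T$. Theorem~\ref{thm:last} applies with $C$ independent of $T$, and $s_t\ge\underline\beta(t+1)$. Hence
\[
\sum_{t=0}^{T-1}\E\big[J(\mu_{t+1},\Sigma_t)-F^*\big]\le\frac C{\underline\beta}\sum_{t=1}^T\frac1t\le\frac{C(1+\log T)}{\underline\beta}.
\]

If $\rho_t=\cO(1/\sqrt{t+1})$, choose $t_0$, independent of $T$, such that $\rho_t\le\frac14$ for $t\ge t_0$. At all times $F(\mu_t)-F^*\le\frac L2D^2$ and $\Sigma_t\preceq RI$. By Eq.~\eqref{eq:smooth}, each of the first $t_0$ terms is at most $\frac L2(D^2+dR)$. Also $\|\Sigma_{t_0}^{-1}\|\le\|\Sigma_0^{-1}\|+\frac c2\bar\beta t_0$. Conditionally on the first $t_0$ iterations, Theorem~\ref{thm:last} therefore applies to the rest of the run with a deterministic $B$. The remaining terms sum to $\cO(\log T)$ as above. \qed

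\subsection{Proof of Corollary~\ref{cor:batch}}

Let $\eta=F(\cdot;\cB)-F$. For a point $x$ and a unit vector $e$, the function $\phi(\tau)=\eta(x+\tau e)+\frac L2\tau^2$ is convex, because $F(\cdot;\cB)$ is convex and $F$ is $L$-smooth. Hence, for $0\le\tau\le1$,
\[
\eta(x+\tau e)-\eta(x)\le\phi(\tau)-\phi(0)\le\tau\big(\phi(1)-\phi(0)\big)\le\big(2\varepsilon+\tfrac L2\big)\tau .
\]
As $x$ and $e$ are arbitrary, $\eta$ is $(2\varepsilon+\frac L2)$-Lipschitz. Let $\E_t$ now average over $\cB$ as well. The $j$-th summand of $g_t$ gains the term $\hSig_t^{-1/2}z_j\big(\eta(\hmu_t+u_j)-\eta(\hmu_t)\big)$, which has conditional mean zero and norm at most $C(2\varepsilon+\frac L2)\|z_j\|^2$. So Eq.~\eqref{eq:oracle} still holds, and the other steps are unchanged. \qed

\end{document}
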